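# Gröbner and Tropical Bases on Polydisc Spaces and Applications to Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Absolute polynomials on the polydisc spaces of Lezeau, Fam, Monod and Ren examine one equation at a time. We ask whether finitely many equations of a variety, examined in this way, can describe it on every polydisc. We show that they can. An explicit finite set of Wronskians is a Gröbner basis for all centres, radii and monomial orders at once, which settles the varying-centre problem of Caruso, Vaccon and Verron for polynomial ideals. We define tropical varieties in polydisc space and prove that they have finite tropical bases, although a classical tropical basis cannot in general be made stable under translation. We also show that the Chow equations decide which polydiscs meet a variety. This gives a loss on which best-first descent converges for every split polynomial system. Counterexamples show that finiteness fails for sheared polydiscs and for overconvergent ideals.

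**Keywords:** Polydisc spaces, Gröbner bases, Tropical bases, Wronskians, Best-first descent

## 1 Introduction

Polynomial equations over a non-Archimedean field $K$ are often solved by passing to smaller and smaller polydiscs. Lezeau, Fam, Monod and Ren [LFMR26] treat this as optimisation on the space $\mathcal B^n$ of all polydiscs. A system $f_1=\dots=f_m=0$ becomes the loss $\ell=|f_1|+\dots+|f_m|$, where $|f(B)|$ is the supremum of $|f|$ on $B$. They prove that best-first descent finds a root of a single univariate polynomial that splits over $K$.

For a system there is a new difficulty: each equation may have a zero in a polydisc that contains no common zero. Over $\mathbb Q_p$, take
$$f_1=x(x-1)^2,\qquad f_2=x\big((x-1)^2-p^2\big).$$
Both split, and their only common root is $0$. The loss is $2p^{-1}$ on the disc of radius $p^{-1}$ about $0$, and $2p^{-2}$ on the one about $1$. Descent from the unit disc therefore loses the solution at its first step.

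Here the remedy is to use the equation $x$ instead. In several variables it is not clear that any remedy exists, since the centre and the shape of the polydisc both vary. This suggests the following question.

> *Does every ideal contain finitely many polynomials whose separate behaviour on a polydisc determines the behaviour of the whole system, for all polydiscs at once?*

In this paper, we answer the question affirmatively for initial ideals, for tropical varieties, and for the existence of a solution.

### 1.1 Main Results and Structure of the Paper

Section 2 sets up the initial form $\operatorname{in}_B(f)$ of a polynomial at a polydisc $B$.

In Section 3, we attach to an ideal $I\subseteq K[x_1,\dots,x_n]$ a finite set $\mathcal W\subset I$ of Wronskians. Our first main result, **Theorem 8**, states that their initial forms are a Gröbner basis of $\operatorname{in}_B(I)$ for every polydisc $B$ and every monomial order. The set $\mathcal W$ does not depend on the absolute value, and the characteristic is arbitrary.

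In Section 4, we define the tropical variety of $I$ in polydisc space. For a hypersurface $f=0$, it is the locus where $|f|$ does not locally factor into univariate absolute polynomials. Our second main result, **Theorem 15**, states that every such tropical variety is the intersection of finitely many tropical hypersurfaces of elements of $I$. In contrast, **Proposition 16** gives a conic for which no finite set is a classical tropical basis after every translation.

Section 5 returns to optimisation. By **Theorem 19**, a polydisc meets a variety $V$ exactly when it meets each of finitely many hypersurfaces of degree at most $\deg V$. This yields an exact formula for the distance to $V$ in weighted maximum norms. **Theorem 23** extends the convergence of best-first descent and best-first gradient descent from split univariate polynomials to split varieties of any dimension, when all coordinates are refined together.

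Finally, Section 6 shows that the finiteness results need the polydiscs to be parallel to the axes and the equations to be polynomial.

### 1.2 Relation to Existing Literature

The closest earlier result is due to Caruso, Vaccon and Verron [CVV22]. They prove that a polynomial ideal has a finite *universal analytic Gröbner basis*, valid on all polydiscs centred at the origin, and Vaccon and Verron [VV23] give an algorithm to compute one. In [CVV22, Section 7.3], extensions to varying centres and to overconvergent ideals are posed as challenges. Theorem 8 gives the first extension, and Proposition 26 shows that the two cannot be combined. Finite tropical bases are likewise known for a fixed centre [BJSST07, HT09, MS15]. We know of no earlier treatment of tropical bases on the whole polydisc space.

One could regard the centre as a parameter and use comprehensive Gröbner or standard bases [Wei92, Bah04]. The resulting polynomials depend on the centre, so they form an infinite subset of the ideal. Our bases involve no parameters.

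Several of our tools are classical. Plücker coordinates of a graded piece of an ideal underlie the state polytope [BM88]. Determinants of binomial coefficients govern Wronskians in the theory of Weierstrass points [SV86]. The leading coefficient argument in Theorem 15 comes from [GTZ88]. Generic projections and Chow forms have been used to *estimate* the distance to a variety [JKS92], [NP01, Chapter 3]. Proposition 26 adapts an example of Osgood [Osg16]. For continuous gradient methods on the same products of trees, see [SKHGD26].

## 2 Initial Forms on Polydisc Spaces

In this section, we fix notation and adapt two standard facts about initial ideals to polydiscs with arbitrary centres.

**Convention 1.** The field $K$ is complete for a non-trivial non-Archimedean absolute value. We let $L$ be any complete algebraically closed valued extension, with valuation ring $\mathcal O$ and residue field $k$. The smallest choice is the completed algebraic closure $\hat K$. A *polydisc* is a set
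$$B=B(a,r)=\{z\in L^n : |z_i-a_i|\le r_i\text{ for all }i\},\qquad a\in L^n,\ r\in|L^*|^n.$$
Strict inequalities define $B^\circ(a,r)$. Every point of the hyperbolic polydisc space $\mathcal H^n$ of [LFMR26] gives such a polydisc for a suitable $L$. All finite sets constructed below are independent of $L$.

Throughout, $I$ is a non-zero proper ideal of $K[x]=K[x_1,\dots,x_n]$ and $V$ is its zero locus.

Let $\partial_\alpha$ be the Hasse derivatives, defined by $f(x+y)=\sum_\alpha\partial_\alpha f(x)\,y^\alpha$. Then
$$|f(B)|=\max_\alpha|\partial_\alpha f(a)|\,r^\alpha.\tag{1}$$
Choose $\rho\in L^n$ with $|\rho_i|=r_i$, and use the coordinates $u$ on $B$ given by $x_i=a_i+\rho_iu_i$.

**Definition 2.** The *initial form* $\operatorname{in}_B(f)\in k[u]$ of a non-zero $f\in L[x]$ is the reduction of $c^{-1}f(a+\rho u)$, where $|c|=|f(B)|$. For a $K$-subspace $M\subseteq K[x]$, put
$$M_B=\{f(a+\rho u): f\in L\otimes_K M\}\cap\mathcal O[u],$$
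and let $\operatorname{in}_B(M)$ be the image of $M_B$ in $k[u]$.

Initial forms are defined up to a factor in $k^*$, and we write $\doteq$ for equality up to such a factor. They are multiplicative. A different choice of $a$ and $\rho$ makes an affine substitution in each $u_i$ separately, which affects none of our theorems. The chain rule reads
$$\partial_\alpha\big(f(a+\rho u)\big)=\rho^\alpha\,(\partial_\alpha f)(a+\rho u).\tag{2}$$
Hence $\operatorname{in}_B(\partial_\alpha f)\doteq\partial_\alpha\operatorname{in}_B(f)$ whenever the right-hand side is non-zero.

Suppose that $M$ consists of polynomials of degree at most $t$. Then $\mathcal O[u]_{\le t}/M_B$ is finitely generated and torsion-free, hence free. It follows that
$$\dim_k\operatorname{in}_B(M)=\dim_KM.\tag{3}$$

The first fact is a form of the fundamental theorem of tropical geometry; compare [MS15, Section 3.2].

**Lemma 3.** *Reduction in the coordinates $u$ maps $V\cap B$ onto the zero locus of $\operatorname{in}_B(I)$ in $k^n$.*

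*Proof.* Points of $V\cap B$ clearly reduce to zeros of $\operatorname{in}_B(I)$. Conversely, a zero $c$ defines a maximal ideal $\mathfrak n$ of $A=\mathcal O[u]/I_B$. This algebra is torsion-free, hence flat, over $\mathcal O$. By going-down, there is a prime $\mathfrak q\subseteq\mathfrak n$ with $\mathfrak q\cap\mathcal O=0$. A valuation ring dominating $(A/\mathfrak q)_{\mathfrak n}$ gives a zero of $I$ that reduces to $c$, over a valued extension of $L$ of possibly higher rank. Algebraically closed non-trivially valued fields are model complete [Rob56], so such a zero exists over $L$. ∎

For a single polynomial $f\neq0$, we obtain two criteria:
$$f\text{ has no zero in }B(a,r)\iff|f(a)|>|\partial_\alpha f(a)|\,r^\alpha\ \text{ for all }\alpha\ne0,\tag{4}$$
$$f\text{ has no zero in }B^\circ(a,r)\iff|f(a)|=|f(B(a,r))|.\tag{5}$$

The second fact is a degree bound that is uniform in $B$. Homogenise a generating set of $I$, and let $J\subseteq K[x_0,x]$ be the ideal it generates. Let $M_t\subset I$ be the dehomogenisation of the graded piece $J_t$. Then
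$$\dim M_t=\dim J_t,\qquad M_t+x_iM_t\subseteq M_{t+1},\qquad \textstyle\bigcup_tM_t=I.$$
Fix $D$ such that every monomial ideal with the Hilbert function of $J$ is generated in degrees at most $D$. By Macaulay's theorem [HH11, Chapter 6], we may take the largest degree of a minimal generator of the lexsegment ideal with that Hilbert function. The following argument is essentially that of [CM19, Theorem 3.1].

**Lemma 4.** *For every polydisc $B$ and every monomial order, $\operatorname{in}_B(M_D)$ contains a Gröbner basis of $\operatorname{in}_B(I)$.*

*Proof.* Let $\Gamma_t$ be the set of leading exponents of non-zero elements of $\operatorname{in}_B(M_t)$. By (3), it has $\dim J_t$ elements. Both $\Gamma_t$ and $\Gamma_t+e_i$ lie in $\Gamma_{t+1}$. So the monomials $u_0^{t-|\gamma|}u^\gamma$, for $t\ge0$ and $\gamma\in\Gamma_t$, span a monomial ideal with the Hilbert function of $J$. This ideal is generated in degrees at most $D$. Hence every $u^\gamma$ with $\gamma\in\bigcup_t\Gamma_t$ is divisible by some $u^{\gamma'}$ with $\gamma'\in\Gamma_D$. ∎

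## 3 Gröbner Bases on Polydisc Spaces

Lemma 4 provides a Gröbner basis at each polydisc inside one finite-dimensional space, but the linear combinations needed depend on the centre $a$. By Cramer's rule, their coefficients are minors of the matrix of Taylor coefficients at $a$. We remove the dependence on the centre by replacing $a$ with the variable $x$.

### 3.1 Wronskians

**Definition 5.** Let $M\subset K[x]$ have basis $f_1,\dots,f_m$. For a set $S\subset\mathbb N^n$ of size $m$, the *Wronskian* is
$$W_S(M)=\det(\partial_\alpha f_j)_{\alpha\in S,\ 1\le j\le m}.$$
Up to a non-zero scalar, it does not depend on the basis. We use the same notation for subspaces of $k[u]$.

**Lemma 6.** *If $W_S(\operatorname{in}_B(M))\ne0$, then $W_S(M)\neq0$ and $\operatorname{in}_B(W_S(M))\doteq W_S(\operatorname{in}_B(M))$.*

*Proof.* Lift a basis of $\operatorname{in}_B(M)$ to $g_1,\dots,g_m\in M_B$. By (3), the $g_j$ and the $f_j(a+\rho u)$ are two bases of the same $L$-vector space. By (2),
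$$W_S(M)(a+\rho u)=c\cdot\det(\partial_\alpha g_j)\qquad\text{for some }c\in L^*.$$
The determinant lies in $\mathcal O[u]$ and reduces to $W_S(\operatorname{in}_B(M))$. ∎

The next lemma supplies enough non-zero Wronskians. The integer determinants in its proof are $\pm1$, which is why the characteristic plays no role.

**Lemma 7.** *Fix a monomial order. Let $N\subset k[u]$ be a non-zero finite-dimensional subspace, and let $\Gamma$ be its set of leading exponents.*

1. *$W_\Gamma(N)$ is a non-zero constant.*
2. *Let $\delta\in\Gamma$ be minimal for the coordinatewise order, and put $S=(\Gamma\setminus\{\delta\})\cup\{0\}$. Then $W_S(N)$ has leading monomial $u^\delta$.*

*Proof.* Choose a basis $(h_\gamma)_{\gamma\in\Gamma}$ in which $h_\gamma$ has leading term $u^\gamma$. For any $S$ of size $|\Gamma|$, expand $\det(\partial_\alpha h_\gamma)$ multilinearly in the columns. The result is a linear combination of the terms
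$$\det\big(\partial_\alpha u^{\beta_\gamma}\big)=\det\left(\binom{\beta_\gamma}{\alpha}\right)\,u^{\sum_{\gamma}\beta_\gamma-\sum_{\alpha}\alpha},$$
where $u^{\beta_\gamma}$ occurs in $h_\gamma$. The choice $\beta_\gamma=\gamma$ gives a strictly larger exponent than any other choice. Therefore, if
$$\Delta_S=\det\left(\binom{\gamma}{\alpha}\right)_{\alpha\in S,\ \gamma\in\Gamma}$$
is non-zero in $k$, then $W_S(N)$ has leading exponent $\sum_{\gamma\in\Gamma}\gamma-\sum_{\alpha\in S}\alpha$.

Now $\binom\gamma\alpha=0$ unless $\alpha\le\gamma$ coordinatewise. For $S=\Gamma$ the matrix is thus unitriangular, which proves the first statement and the case $\delta=0$ of the second.

If $\delta\ne0$, then $0\notin\Gamma$ by minimality, so $|S|=|\Gamma|$. Again by minimality, the only non-zero entry in column $\delta$ is $\binom\delta0=1$. The complementary minor has rows and columns indexed by $\Gamma\setminus\{\delta\}$ and is unitriangular. So $\Delta_S=\pm1$, and the leading exponent is $\delta$. ∎

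**Theorem 8.** *Let $\mathcal W$ be the finite set of non-zero Wronskians*
$$W_S(M_D),\qquad 0\in S\subseteq\{\alpha\in\mathbb N^n:|\alpha|\le D\},\quad|S|=\dim M_D.$$
*Then $\mathcal W\subset I$. For every polydisc $B$ and every monomial order, $\{\operatorname{in}_B(W):W\in\mathcal W\}$ is a Gröbner basis of $\operatorname{in}_B(I)$.*

*Proof.* Expanding along the row $\alpha=0$ shows that $\mathcal W\subset I$. Given $B$ and an order, let $\Gamma$ be the set of leading exponents of $\operatorname{in}_B(M_D)$. By Lemma 4, the leading ideal of $\operatorname{in}_B(I)$ is generated by the $u^\delta$ with $\delta$ minimal in $\Gamma$. By Lemmas 6 and 7, each such $u^\delta$ is the leading monomial of $\operatorname{in}_B(W_S(M_D))$ for $S=(\Gamma\setminus\{\delta\})\cup\{0\}$. ∎

**Example 9.** If $I$ is generated by $m$ independent affine-linear forms, we may take $D=1$. Each Wronskian in $\mathcal W$ then eliminates $m-1$ variables by Cramer's rule. These are the circuits of the linear system.

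**Remark 10.** The ideal generated by $I$ in the Tate algebra of $B$ consists of limits of elements of $L\otimes I$, so it has the same initial forms. The leading monomial of a series in [CVV22] is the leading monomial of its initial form. Theorem 8 therefore says that $\mathcal W$ is a universal analytic Gröbner basis at every centre.

The elements of $\mathcal W$ have degree at most $D\binom{n+D}{n}$. If the chosen generators of $I$ have degree at most $d$, then Dubé's bound allows $D\le2(d^2/2+d)^{2^{n-1}}$; see the proof of [CM19, Theorem 3.1]. The degree bound is thus doubly exponential in $n$, as it is for a single ordinary Gröbner basis.

### 3.2 Lifting Prescribed Initial Forms

A tropical basis must realise particular elements of $\operatorname{in}_B(I)$ as initial forms. Bordered Wronskians do this uniformly in $B$.

**Proposition 11.** *For every non-zero $\varphi\in K[x]$, there is a finite set $\mathcal R(\varphi)\subset I\setminus\{0\}$ with the following property. Whenever $\operatorname{in}_B(\varphi)\in\operatorname{in}_B(I)$, some $R\in\mathcal R(\varphi)$ satisfies $\operatorname{in}_B(R)\doteq\operatorname{in}_B(\varphi)$.*

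*Proof.* Put $t=D+\deg\varphi$, and let $f_1,\dots,f_m$ be a basis of $M_t$. For each set $S$ of $m$ exponents of degree at most $t$, form the determinant of size $m+1$
$$R_S=\det\begin{pmatrix}0&f_1&\cdots&f_m\\ (\partial_\alpha\varphi)_{\alpha\in S}&(\partial_\alpha f_1)_{\alpha\in S}&\cdots&(\partial_\alpha f_m)_{\alpha\in S}\end{pmatrix}.$$
Its first row shows that $R_S\in I$. Let $\mathcal R(\varphi)$ consist of the non-zero $R_S$.

Suppose that $\bar\varphi=\operatorname{in}_B(\varphi)$ lies in $\operatorname{in}_B(I)$. Apply Lemma 4 with an order refining the total degree. Division gives $\bar\varphi=\sum q_jg_j$ with $g_j\in\operatorname{in}_B(M_D)$ and $\deg q_j\le\deg\varphi$. Hence $\bar\varphi$ lies in $N=\operatorname{in}_B(M_t)$.

Let $\Gamma$ be the set of leading exponents of $N$. Let $\bar R$ be the determinant above for $S=\Gamma$, formed in $k[u]$ from $\bar\varphi$ and a basis of $N$. Since $\bar\varphi\in N$, column operations turn its first column into $(-\bar\varphi,0,\dots,0)^T$. By Lemma 7,
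$$\bar R\doteq\bar\varphi\cdot W_\Gamma(N)\doteq\bar\varphi.$$
As in Lemma 6, we may rescale the rows and the first column of $R_\Gamma(a+\rho u)$ and change basis in the other columns. This writes it as a non-zero scalar times a polynomial over $\mathcal O$ with reduction $\bar R$. Thus $\operatorname{in}_B(R_\Gamma)\doteq\bar\varphi$. ∎

## 4 Tropical Varieties in Polydisc Spaces

Classically, a weight lies outside the tropical variety when the initial ideal contains a monomial. On polydisc space this condition is not well defined, because recentring a polydisc turns $u_i$ into $u_i-c$. We therefore allow all such factors.

**Definition 12.** A non-zero polynomial in $k[u]$ is *decomposable* if it has the form $s_1(u_1)\cdots s_n(u_n)$. The *tropical variety* $\operatorname{Trop}(I)$ is the set of polydiscs $B$ for which $\operatorname{in}_B(I)$ contains no decomposable polynomial. We write $\operatorname{Trop}(f)$ when $I=\langle f\rangle$.

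Divisors of decomposable polynomials are decomposable. So $B\notin\operatorname{Trop}(f)$ exactly when $\operatorname{in}_B(f)$ is decomposable. Lifting the factors, this means that
$$f=g_1(x_1)\cdots g_n(x_n)+h,\qquad g_i\in L[x_i],\quad|h(B)|<|f(B)|.\tag{6}$$

### 4.1 Geometric Descriptions

The next two propositions justify the name. The first identifies $\operatorname{Trop}(I)$ with the polydiscs in the image of $V$ in a product of Berkovich lines [Ber90]. The second describes $\operatorname{Trop}(f)$ as a corner locus of the absolute polynomial $|f|$.

**Proposition 13.** *For $B=B_1\times\dots\times B_n$ with radii $r$, the following are equivalent.*

1. *$B\notin\operatorname{Trop}(I)$.*
2. *No point of $V_L^{\mathrm{an}}$ maps to $(B_1,\dots,B_n)\in(\mathbb A_L^{1,\mathrm{an}})^n$.*
3. *Finitely many sets $\{|x_i-b|<r_i\}$, with $b\in B_i$, cover $V\cap B$.*

*Proof.* Assume the first condition, and take $f\in L\otimes I$ as in (6). At a point $z$ over $(B_1,\dots,B_n)$, we have $\prod|g_i(z)|=|f(B)|>|h(z)|$. So $|f(z)|\ne0$, which gives the second condition.

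The points of the Berkovich polydisc over $(B_1,\dots,B_n)$ are exactly those in none of the open sets $\{|x_i-b|<r_i\}$. The second condition therefore implies the third, by compactness of the part of $V_L^{\mathrm{an}}$ in this polydisc.

Under the third condition, Lemma 3 places the zeros of $\operatorname{in}_B(I)$ in finitely many hyperplanes $u_i=c$. The Nullstellensatz then gives the first. ∎

**Proposition 14.** *We have $B\notin\operatorname{Trop}(f)$ if and only if there are $g_i\in L[x_i]$ with $|f|=|g_1|\cdots|g_n|$ on a neighbourhood of $B$ in the hyperbolic polydisc space over $L$.*

*Proof.* The strict inequality in (6) persists near $B$, which proves one direction.

Conversely, assume that $|f|$ factors near $B$. Let $c\in k^n$ be the reduction of $b\in B$, and let $A$ be the support of $\operatorname{in}_B(f)(u+c)$. For $s\in(0,1]^n$ close to $(1,\dots,1)$, formula (1) gives
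$$|f(B(b,sr))|=|f(B)|\max_{\alpha\in A}s^\alpha.$$
This is a product of functions of the individual $s_i$. Varying one $s_i$ at a time shows that the maximum equals $s^\mu$, where $\mu$ is the coordinatewise minimum of $A$. Taking all $s_i<1$ gives $\mu\in A$. So $\operatorname{in}_B(f)$ is $(u-c)^\mu$ times a polynomial that does not vanish at $c$. Every irreducible factor of $\operatorname{in}_B(f)$ vanishes at some $c$, and is therefore proportional to some $u_i-c_i$. ∎

### 4.2 Existence of Tropical Bases

The construction rests on the observation that the univariate factors we need are initial forms of derivatives of the Wronskians.

**Theorem 15.** *There is a finite set $\mathcal T\subset I$ such that*
$$\operatorname{Trop}(I)=\bigcap_{f\in\mathcal T}\operatorname{Trop}(f).$$
*Explicitly, let $\mathcal D$ be the set of non-zero Hasse derivatives $\partial_\beta W$ with $W\in\mathcal W$ and $\beta\in\mathbb N^n$, and put $e=\max(3,D)^n$. One may take for $\mathcal T$ the union of the sets $\mathcal R(\varphi^e)$, where $\varphi$ runs over the products of subsets of $\mathcal D$.*

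*Proof.* The inclusion "$\subseteq$" is clear. For the other, suppose that $\operatorname{in}_B(I)$ contains a decomposable polynomial $s=s_1(u_1)\cdots s_n(u_n)$. Let $\varphi$ be the product of those elements of $\mathcal D$ whose initial form at $B$ involves at most one variable. Then $\bar\varphi=\operatorname{in}_B(\varphi)$ is decomposable. Put $Q=k[u]/\operatorname{in}_B(I)$. We claim that $Q[1/\bar\varphi]=0$.

Fix $i$, write $v$ for the variables other than $u_i$, and take a lexicographic order in which $u_i$ is the smallest variable. For $W\in\mathcal W$, write
$$\operatorname{in}_B(W)=c_W(u_i)\,v^{\beta_W}+(\text{terms with smaller monomials in }v),\qquad c_W\ne0.$$
No smaller monomial is divisible by $v^{\beta_W}$, so $\partial_{\beta_W}\operatorname{in}_B(W)=c_W$. By (2), $c_W\doteq\operatorname{in}_B(\partial_{\beta_W}W)$. In particular, $c_W$ divides $\bar\varphi$.

Let $c=\prod_Wc_W$. The monomials in $v$ divisible by no $v^{\beta_W}$ span $Q[1/c]$ over $k[u_i,1/c]$, by division. They are also linearly independent. Indeed, after clearing denominators, a relation would be a non-zero element of $\operatorname{in}_B(I)$ whose leading monomial is divisible by that of no $\operatorname{in}_B(W)$. This contradicts Theorem 8.

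So $Q[1/c]$ is free over $k[u_i,1/c]$. Multiplication by $s_i$ is therefore injective on $Q[1/c]$, and hence on its localisation $Q[1/\bar\varphi]$. This holds for every $i$, so multiplication by $s$ is injective on $Q[1/\bar\varphi]$. Since $s=0$ in $Q$, the claim follows.

Thus $\bar\varphi$ lies in the radical of $\operatorname{in}_B(I)$. By Lemma 4, this ideal is generated in degrees at most $D$. Kollár's effective Nullstellensatz [Kol88] states that such an ideal contains the $e$-th power of every element of its radical. So $\operatorname{in}_B(\varphi^e)\in\operatorname{in}_B(I)$. Proposition 11 now gives $f\in\mathcal R(\varphi^e)$ with $\operatorname{in}_B(f)\doteq\bar\varphi^{\,e}$, and $B\notin\operatorname{Trop}(f)$. ∎

One might expect the same statement with monomials in place of decomposable polynomials. That would be a finite set which is a classical tropical basis after every translation by a vector in $L^n$. Such a set need not exist, whatever the characteristic.

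**Proposition 16.** *Let $I=\langle x_2+x_3-1,\ x_2x_3-x_1\rangle$. For every finite set $\mathcal G\subset I\setminus\{0\}$, there are $a$ and $r$ such that, in coordinates centred at $a$, the ideal $\operatorname{in}_{B(a,r)}(I)$ contains a monomial but no $f\in\mathcal G$ has a monomial initial form.*

*Proof.* For $b\in\mathcal O$, take $a=(b-b^2,b,b)$ and $r=(\varepsilon,1,1)$ with $\varepsilon<1$, and let $\rho_2=\rho_3=1$. The polynomial
$$(x_2-b)(x_3-b)-(x_1-b+b^2)$$
lies in $L\otimes I$ and has initial form $u_2u_3$. Since $k$ is infinite, it suffices to show that each non-zero $f\in I$ has a monomial initial form for only finitely many residues $\bar b$.

Scale $f$ so that it has a non-zero reduction $\bar f\in k[x]$. For all but finitely many $\bar b$, its initial form is $\bar f(\bar b-\bar b^2,u_2+\bar b,u_3+\bar b)$. If this is a monomial for infinitely many $\bar b$, then
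$$\bar f(s-s^2,x_2,x_3)=c(s)\,(x_2-s)^i(x_3-s)^j\quad\text{in }k[s,x_2,x_3],\qquad c\ne0.$$
The left-hand side is invariant under $s\mapsto1-s$, so unique factorisation forces $i=j=0$. It also vanishes at $(x_2,x_3)=(s,1-s)$, because $f\in I$. Hence $c=0$, a contradiction. ∎

## 5 Solving Polynomial Systems on Polydisc Spaces

By Lemma 3 and Theorem 8, a polydisc misses $V$ exactly when some Wronskian has no zero in it. We now show that equations of degree at most $\deg V$ already suffice for this, and we build a loss from them. Here $\deg V$ is the sum of the degrees of the reduced $K$-irreducible components.

### 5.1 Chow Equations

Let $\Lambda$ be an $n\times n$ matrix of indeterminates. For a $K$-irreducible component $Z$ of $V$ of dimension $d$, let $\Lambda_Z$ consist of the first $d+1$ rows. By Noether normalisation, $z\mapsto\Lambda_Zz$ is finite on $Z$ over $K(\Lambda)$. It maps $Z$ onto an irreducible hypersurface $H_Z=0$ in $\mathbb A^{d+1}$, with $\deg H_Z\le\deg Z$.

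**Definition 17.** After clearing denominators, write
$$F=\prod_ZH_Z(\Lambda_Zx)=\sum_\mu F_\mu(x)\,\Lambda^\mu.$$
The non-zero coefficients $F_\mu\in K[x]$ are the *Chow equations* of $V$.

These equations are classical; see [GKZ94, Chapter 3]. They vanish on $V$ and have degree at most $\deg V$.

**Lemma 18.** *Let $B=B(a,r)$. Give $L(\Lambda)$ the Gauss norm with $|\Lambda_{ij}|=r_1/r_j$, and let $\Omega$ be a complete algebraically closed extension of it. Then $V$ meets $B(a,r)$ if and only if $F$ has a zero in the corresponding polydisc over $\Omega$. The same holds for $B^\circ(a,r)$.*

*Proof.* Since $F$ vanishes on $V$, one direction is clear. For the other, fix a component $Z$ of dimension $d$. Put $\Lambda'=\rho_1^{-1}\Lambda_Z\operatorname{diag}(\rho)$. The entries of its reduction $\lambda$ are algebraically independent over $k$. Writing $\|\cdot\|$ for the maximum norm, we claim that
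$$\|\Lambda'w\|=\|w\|\qquad\text{whenever }a+\rho w\in Z(\Omega).$$
Suppose that $|w_j|=\|w\|>0$, and let $\xi$ be the reduction of $w/w_j$. Then
$$\operatorname{trdeg}_kk(\xi)\le\operatorname{trdeg}_LL(w)\le d.$$
If the claim fails, then $\lambda\xi=0$. As $\xi_j=1$, the $j$-th column of $\lambda$ lies in the field generated by $\xi$ and the other columns. This gives $(d+1)n\le d+(d+1)(n-1)$, which is false.

Now let $a+\rho u\in\Omega^n$ be a zero of $F$. For some component $Z$, there is a point $a+\rho w\in Z(\Omega)$ with the same image under $\Lambda_Z$. Then $\|w\|=\|\Lambda'w\|=\|\Lambda'u\|\le\|u\|$. So if the zero of $F$ lies in the closed or open polydisc over $\Omega$, this point of $V$ does too. Model completeness gives such a point over $L$. ∎

**Theorem 19.** *A polydisc meets $V$ if and only if it contains a zero of each Chow equation. Consequently, for all $a\in L^n$ and $r\in|L^*|^n$,*
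$$\min_{z\in V(L)}\ \max_i\frac{|z_i-a_i|}{r_i}\;=\;\max_\mu\ \min_{\alpha\ne0}\left(\frac{|F_\mu(a)|}{|\partial_\alpha F_\mu(a)|\,r^\alpha}\right)^{1/|\alpha|},$$
*where terms with zero denominator are omitted.*

*Proof.* Suppose that $B(a,r)$ misses $V$. By Lemma 18 and (4), $|F(a)|>|\partial_\alpha F(a)|\,r^\alpha$ for all $\alpha\ne0$. Since $a\in L^n$, the definition of the Gauss norm gives
$$|\partial_\alpha F(a)|=\max_\mu|\partial_\alpha F_\mu(a)|\,|\Lambda^\mu|\qquad\text{for every }\alpha.$$
Choose $\mu$ attaining the maximum for $\alpha=0$. Then $|F_\mu(a)|>|\partial_\alpha F_\mu(a)|\,r^\alpha$ for all $\alpha\neq0$, so $F_\mu$ has no zero in $B(a,r)$. The converse is clear.

For $t\in|L^*|$, it follows from (4) that $B(a,tr)$ meets $V$ exactly when $t$ is at least the right-hand side of the formula. That number lies in $|L|$, and $V(L)$ is closed, so the formula follows. ∎

### 5.2 Best-First Descent

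**Convention 20.** In this subsection, $K$ is locally compact with uniformiser $\pi$, and $L=\hat K$. A *ball* is a polydisc with centre in $K^n$ and all radii equal to some $r\in|K^*|$. Its *children* are the balls $B(b,|\pi|r)$ with $b\in B\cap K^n$. They form the set $\mathcal C^n(B)$ of [LFMR26].

Best-first descent moves to a child of least loss. Best-first gradient descent moves to a child that minimises the directional derivative of the loss along the geodesic towards it. Ties are broken arbitrarily.

Descent can only converge to a $K$-point, so it requires a splitting hypothesis, as it does in one variable.

**Definition 21.** The variety $V$ *splits* in a ball $B_0$ if, for every ball $B(b,r)\subseteq B_0$ with $b\in K^n$, the set $B^\circ(b,r)$ meets $V(K)$ whenever it meets $V(\hat K)$.

**Example 22.** The generic fibre of a smooth closed subscheme of $\mathbb A^n_{\mathcal O_K}$ splits in the unit ball. Indeed, let $z\in V(\hat K)$ satisfy $\|z-b\|<r\le1$. Choose local equations $f_j$ over $\mathcal O_K$ whose Jacobian has full rank at the reduction of $b$. Then $|f_j(b)|\le\|z-b\|<r$, and Hensel's lemma gives a $K$-point in $B^\circ(b,r)$.

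By the same argument, affine subspaces defined over $K$ split in every ball. Finite unions of split varieties are split. In particular, this covers the zero set of a univariate polynomial that splits over $K$.

Let $q$ be the number of Chow equations and let $E/K$ be the unramified extension of degree $q$. Choose $\theta_\mu\in E$ lifting a basis of the residue field extension, and put
$$g=\operatorname{Norm}_{E/K}\Big(\sum_\mu\theta_\mu F_\mu\Big)\in K[x].$$
For $c_\mu\in K$ we have $|\sum\theta_\mu c_\mu|=\max|c_\mu|$, and likewise for the conjugates of the $\theta_\mu$. By (1) and multiplicativity,
$$|g(P)|=\max_\mu|F_\mu(P)|^q\qquad\text{for all }P\in\mathcal B^n.\tag{7}$$

**Theorem 23.** *Let $B$ be a ball of radius $r$ and let $C=B(b,|\pi|r)$ be a child.*

1. *If $B^\circ(b,r)$ misses $V(\hat K)$, then $|g|$ is constant on the geodesic from $B$ to $C$. Otherwise $|g(C)|<|g(B)|$, and the derivative of $|g|$ at $B$ towards $C$ is negative.*
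2. *Suppose that $V$ splits in a ball $B_0$ that meets $V(K)$. Then every run of best-first descent or best-first gradient descent on $|g|$ from $B_0$ converges to a point of $V(K)$.*

*Proof.* For a ball, the Gauss norm in Lemma 18 has $|\Lambda_{ij}|=1$. By (7), for $0\le t\le r$,
$$|g(B(b,t))|^{1/q}=\max_\alpha|\partial_\alpha F(b)|\,t^{|\alpha|}.$$
By Lemma 18 and (5), the term $\alpha=0$ attains this maximum at $t=r$ exactly when $B^\circ(b,r)$ misses $V(\hat K)$. In that case the function is constant on $[0,r]$. Otherwise it is non-decreasing and, for $t$ just below $r$, it is a positive multiple of a positive power of $t$. This proves the first statement.

Suppose that the current ball meets $V(K)$. Then some child does too, so some child has smaller loss and negative derivative. Hence the child $C=B(b,|\pi|r)$ chosen by either algorithm falls under the second case of the first statement, and $B^\circ(b,r)$ meets $V(\hat K)$. By splitting, it meets $V(K)$. Since $B^\circ(b,r)\cap K^n=C\cap K^n$, the child $C$ meets $V(K)$.

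The iterates are therefore nested balls that meet the closed set $V(K)$, and their radii tend to zero. ∎

Without the splitting hypothesis, there may be no suitable loss at all.

**Example 24.** Let $K=\mathbb Q_p$ with $p$ odd, and let $V$ be the plane curve
$$\big((y-x^2)^2-x^7\big)\big((y+x^2)^2-px^7\big)=0.$$
For $j\ge1$, let $B_j$ be the ball with centre $(p^j,0)$ and radius $p^{-2j}$. At its $K$-points, $x^7$ is a square exactly when $j$ is even, and $px^7$ exactly when $j$ is odd. So $B_j$ meets $V(K)$, and every such point has $y/p^{2j}\equiv(-1)^j \pmod p$.

The children $C_{j,c}$ have centres $(p^j+c_1p^{2j},\,c_2p^{2j})$ with $0\le c_1,c_2<p$. The Taylor coefficients of a fixed polynomial at these centres are polynomials in $p^j$. Let $\ell$ be any real linear combination of absolute polynomials. By (1), for each $c$ the value $\ell(C_{j,c})$ is a real polynomial in $p^{-j}$ once $j$ is large. The set of minimising $c$ is thus eventually independent of $j$. Hence, for infinitely many $j$, some run of best-first descent from $B_j$ moves to a child that misses $V(K)$.

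## 6 Limits of the Finiteness Results

The weakest of our finiteness statements is that finitely many equations detect every polydisc missing $V$. Even this fails in two nearby settings. The first allows polydiscs in arbitrary linear coordinates.

**Example 25.** Let $\mathcal G$ be a finite set of non-zero polynomials in $\langle x_1,x_2\rangle\subset K[x_1,x_2]$. Choose $c\in K$ such that $f(x_1,cx_1)\ne0$ for all $f\in\mathcal G$. These univariate polynomials vanish at $0$, so their initial forms on the unit disc are non-constant. The same holds for $f(x_1,cx_1+b)$ when $b\ne0$ is small. For $0<\eta<|b|$, the sheared polydisc
$$\{|x_1|\le1,\ |x_2-cx_1-b|\le\eta\}$$
then contains a zero of each $f\in\mathcal G$, but it misses the origin.

The second setting allows power series. Fix $\pi\in K$ with $0<|\pi|<1$, and let $\psi(y)=\sum_{j\ge0}\pi^{j^2}y^j$. This function is entire and grows faster than any polynomial, so it is transcendental over $K(y)$.

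**Proposition 26.** *Let $\mathfrak a$ be the ideal of the Tate algebra $K\langle x_1,x_2,x_3,y\rangle$ generated by the entire functions $x_2-x_1y$ and $x_3-x_1\psi(y)$. For every finite set $\mathcal G\subset\mathfrak a\setminus\{0\}$, some polydisc inside the unit polydisc, with centre in $K^4$, contains a zero of each $f\in\mathcal G$ but no zero of $\mathfrak a$. In particular, $\mathcal G$ is not a Gröbner basis on that polydisc.*

*Proof.* Expand each $f\in\mathcal G$ in powers of $y$, choose one non-zero coefficient, and let $h(x)\neq0$ be the product of these coefficients. Writing $h_j$ for its homogeneous parts, we have
$$h(s,sb,s\psi(b))=\sum_js^j\,h_j(1,b,\psi(b)).$$
This series in $s$ and $b$ is non-zero because $\psi$ is transcendental. So there are $s\ne0$ and $b$ in $\mathcal O_K$ such that $h(a)\ne0$ at $a=(s,sb,s\psi(b))$.

Each $f(a,y)$ is then a non-zero series vanishing at $y=b$, so its initial form on the unit disc is non-constant. This remains true at $a'=a+(0,0,\varepsilon)$ for small $\varepsilon\in K^*$. By Weierstrass preparation, each $f(a',y)$ has a zero with $|y|\le1$.

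Consider the polydisc with centre $(a',0)$ and radii $(\eta,\eta,\eta,1)$, where $\eta<|\varepsilon|$. A zero of $\mathfrak a$ in it would satisfy $|x_1-s|\le\eta$ and $|x_1y-sb|\le\eta$, and so $|s||y-b|\le\eta$. Since $\psi$ has integral coefficients, this gives $|x_3-s\psi(b)|\le\eta$. But $|x_3-s\psi(b)|=|\varepsilon|$ throughout the polydisc, a contradiction.

Thus $\mathfrak a$ generates the unit ideal on this polydisc, and a Gröbner basis there would contain an element with no zero in it. ∎

## 7 Discussion

We have shown that a fixed finite list of equations, examined one at a time, determines the initial ideal of a polynomial system at every polydisc, its tropical variety, and the set of polydiscs containing a solution. The failure of descent in the introduction thus comes from the choice of equations. For split systems, Theorem 23 removes it with a loss computed by elimination, without first finding a solution. For arbitrary systems, Theorem 19 and criterion (4) let any tree search discard exactly those polydiscs that contain no solution over $\hat K$. We make no claim of efficiency, since the bases can be large and the branching in Theorem 23 is exponential in $n$.

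### 7.1 Further Questions

Our constructions leave three questions open. The first is whether a basis as in Theorem 8 can always be found in degree at most $D$, and whether Theorem 15 holds with degrees singly exponential in $n$. The second is which varieties do have a classical tropical basis that is stable under translation. The third is which split varieties admit a loss for which descent converges when only one coordinate is refined at a time.
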